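# Polynomial-Time Rates of Convergence for a Sparse Additive Model with Cross-Terms of Any Fixed Order

Claude

*Autonomous unpublished manuscript*

## Abstract

I study the additive model with multiplicative cross-terms of Ponomareva (2009) when its $k$ relevant covariates must be found among $d$. Exhaustive search costs about $d^k$ operations. I determine what can be achieved when the exponent of the running time may not depend on $k$. Suppose that $k$ and the number of cross-terms are fixed, the components have $s\ge2$ bounded derivatives, and the link is smooth with positive derivative. Suppose also that the covariates are locally dependent, with densities bounded above and below, and that the errors are sub-Gaussian and independent of them. Then a two-step estimator comes arbitrarily close, in the exponent, to the rates $n^{-1/4}$ in $L^2$ and $n^{-s/(4s+2)}$ in the uniform norm. It needs no heredity, identification or signal strength condition. No statistical query algorithm improves either exponent. Under the sparse noisy parity conjecture, no algorithm at all improves the first.

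## 1 Introduction

Additive models with cross-terms are attractive because they allow interactions while keeping a univariate rate of convergence. Ponomareva (2009) obtains the rate $n^{-2/5}$ for a two-factor cross-term. She remarks that neither the number of covariates nor the number of factors should affect it. Her estimator, however, is told which covariates interact. Without that information, a cross-term with $k$ factors is one of about $d^k$ candidates. If the covariates are uniform and the factors integrate to zero, as in her normalization, the cross-term does not appear in any conditional mean given fewer than $k$ covariates. The curse of dimensionality can therefore return through the running time.

In this paper I find how much of the univariate rate survives. Throughout, *polynomial time* means that the exponent of the running time does not depend on $k$, although constants may. For a fixed number of cross-terms, locally dependent covariates and independent errors, I construct a polynomial-time estimator with $L^2$ exponent arbitrarily close to $1/4$. Its uniform exponent is arbitrarily close to $s/(4s+2)$, which is half the classical one.

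Both limits are optimal among statistical query algorithms, even for a single cross-term. For these algorithms and twice differentiable factors, the worst-case pointwise rate is thus $n^{-1/5}$ instead of $n^{-2/5}$. Under a standard conjecture on noisy parities, the exponent $1/4$ is optimal among all polynomial-time algorithms. Under the same conjecture, independence of the errors cannot be weakened to $E[U|X]=0$.

Section 2 states the model, reviews earlier work and describes the estimator. Section 3 gives the results, section 4 the tradeoff between time and accuracy, and section 5 two examples. Section 6 concludes. The proofs are in the Appendix.

## 2 The Model

Let $X_i\in[0,1]^d$ and

$$Y_i=f(X_i)+U_i,\qquad f=F(g),\qquad g(x)=g_0(x)+\sum_{a=1}^r\prod_{j\in J}h_{aj}(x^j).\tag{1}$$

The set $J\subset\{1,\dots,d\}$ is unknown and has at most $k$ elements. A factor may be identically one, so different cross-terms may involve different covariates. The function $g_0$ is a sum of continuous functions, each depending on at most $b$ covariates in $J$. With $b=1$ it is the usual additive part. With $b=2$ it contains the general model of Ponomareva (2009), with any number of two-factor terms. The integers $k,r\ge1$ and $b\ge0$ are fixed and known, and $d$ may grow with $n$.

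In fixed dimension, univariate rates are due to Stone (1985) for additive models and to Horowitz and Mammen (2004) for additive models with a link. Lin (2000) obtains them up to logarithms for tensor product interactions. Yang and Tokdar (2015) give minimax rates for sparse models in high dimension, with no restriction on computation.

Fast interaction selection usually assumes *heredity*, meaning that interacting covariates also have main effects (see e.g. Hao and Zhang (2014)). Fan, Kong, Li and Lv (2016) avoid this in pairwise linear models by screening with the squared response. Liu and Ruan (2020) recover pure interactions of order $k$ from a binary response, using about $d^{2(k-1)}\log d$ observations.

Two papers are closest to this one. Andoni, Panigrahy, Valiant and Zhang (2014) use the squared response to learn sparse polynomials of independent uniform or Gaussian covariates. Their exponent of $d$ does not depend on the degree. Their constants do, and the degree must grow if an unknown smooth factor is to be approximated. Joshi, Misiakiewicz and Srebro (2024) show that, for independent covariates, the query complexity of finding $J$ is governed by the number of covariates that must be discovered at once. Their constants depend on the regression function, so their result does not give rates that are uniform over a class. I take the use of squared responses from the first paper, and my first step is a search of the kind studied in the second.

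### 2.1 Two-Step Estimator

**Identification.** The targets are $f$ and $J$. The individual factors need not be identified. Cross-terms may be arbitrarily weak and may nearly cancel one another.

What reveals $J$ is continuity. A factor that stays away from zero has a nonzero mean, so it survives integration. A factor that comes close to zero switches its cross-term off on an interval, which can be seen in a conditional variance. The proof makes this alternative quantitative in the presence of cancellation.

**Two-Step Estimator.** Let $V_l$ be the space of functions on $[0,1]$ that are polynomials of degree less than $s$ on each dyadic interval of length $2^{-l}$. I use the orthogonal basis of Alpert (1993), normalized as follows.

**Condition 1.** *(a) The functions of level $0$ form an orthogonal basis of $V_0$ that contains the constant $1$.*

*(b) The functions of level $l\ge1$ are a fixed orthogonal basis of $V_1\ominus V_0$, rescaled to each dyadic interval of length $2^{1-l}$.*

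*(c) Each function has uniform norm one.*

Let $p_\lambda$ denote a product of such functions, one for each covariate, and let $|\lambda|$ be the sum of their levels. Write $\lambda\in\Lambda(A)$ if all factors outside the set $A$ equal $1$. Write $\lambda\in\Lambda_n(A)$ if in addition $2^{|\lambda|}\le\sqrt n$. With $N=\lceil\log n\rceil$, define

$$\Phi=\{1,\ y,\ y^2\}\cup\{1(y\le i/N):i\in\mathbb Z,\ |i|\le N^2\},\qquad\gamma_n=\sqrt{\log(nd)/n}.$$

Dependence among the covariates is described by a known graph on $\{1,\dots,d\}$ with maximal degree $\Delta$ (see Assumption 3). For independent covariates it has no edges. Two sets are *separated* if they are disjoint and no edge joins them. Fix an integer $m\ge1$ and let the *search depth* be $q=b+rm$.

**Step 1: Screening.** Using sample covariances, define

$$\widehat D(T,S)=\max_{\phi\in\Phi,\ \lambda\in\Lambda_n(T),\ \lambda'\in\Lambda_n(S)}\left|\widehat{\rm Cov}\big(\phi(Y)p_\lambda(X),\,p_{\lambda'}(X)\big)\right|.$$

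Build a list $\mathcal L$ of sets, starting from the empty set. For each $T\in\mathcal L$ with $|T|<k$:

1. Let $\widehat S(T)$ maximize $\widehat D(T,S)$ over the nonempty sets $S$ that are separated from $T$ and have at most $k$ elements and at most $q$ connected components. Skip $T$ if there are none.
2. Add to $\mathcal L$ every set $T\cup K$ of size at most $k$ such that $K$ is connected, disjoint from $T$, and not separated from $\widehat S(T)$.

**Step 2: Series Estimator.** For constants $M_1$ and $M_2$, let

$$\mathcal F(T)=\Big\{\sum_{\lambda\in\Lambda_n(T)}\theta_\lambda p_\lambda:\ |\theta_\lambda|\le M_12^{-s|\lambda|}\Big\}.$$

The estimator $(\widehat J,\widehat f)$ attains, to within $\gamma_n$,

$$\min_{T\in\mathcal L,\ v\in\mathcal F(T)}\ \frac1n\sum_{i=1}^n\{Y_i-v(X_i)\}^2+M_2\gamma_n|T|.\tag{2}$$

For each $T$ this problem is convex. The link enters the procedure only through the choice of $M_1$ and $M_2$.

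## 3 Results

Let $\|\cdot\|_2$ be the Lebesgue $L^2$ norm and $\|\cdot\|_\infty$ the uniform norm. Write $X^A=(X^j)_{j\in A}$. Fix an integer $s\ge2$ and a constant $L\ge2$.

**Assumption 1.** *The data are i.i.d. and satisfy (1). The error $U$ is independent of $X$, with $EU=0$ and $E\exp(U^2/L^2)\le2$.*

**Assumption 2.** *(i) The functions $h_{aj}$ and $g_0$, and all their derivatives of order at most $s$ in each covariate, are continuous and bounded by $L$.*

*(ii) $F$ is infinitely differentiable and $F'>0$.*

The distribution of $U$ is unknown. The identity, exponential, logistic and probit links satisfy Assumption 2(ii).

**Assumption 3.** *For every set $A$ of at most $2k$ covariates:*

*(i) $X^A$ has a density between $1/L$ and $L$;*

*(ii) the law of $X^A$ is within total variation distance $1/n$ of the product of the laws of $X^K$ over the connected components $K$ of $A$.*

The densities need be neither known nor smooth. The assumption covers block dependence, finite-range dependence and the Markov chains of section 5.

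**Theorem 2.** *Suppose that Assumptions 1 through 3 hold. Let*

$$\alpha=\frac1{4+3r/m},\qquad\rho_n=\gamma_n^{2\alpha}=\left(\frac{\log(nd)}n\right)^{\alpha}.$$

*There are constants $M_1,M_2,C,n_0$, depending only on $(k,r,b,s,L,m,F)$, with the following property. If $n\ge n_0$ and $\log(nd)\le n$, the estimator can be computed in $C(1+\Delta)^Cd^{\,b+rm}n^2$ arithmetic operations, and with probability at least $1-1/n$:*

*(a) $\|\widehat f-f\|_2\le C\rho_n$;*

*(b) $\|\widehat f-f\|_\infty\le C\rho_n^{2s/(2s+1)}(\log n)^{2k}$;*

*(c) $\widehat J=J$, provided that for each $j\in J$ the $L^2$ distance from $f$ to the functions not depending on $x^j$ exceeds $C\rho_n$.*

Neither $\alpha$ nor the exponent of $d$ involves $k$. The running time is polynomial whenever $\Delta$ is bounded by a power of $\log n$.

For a fixed $f$ that depends on every covariate in $J$, part (c) gives $P(\widehat J=J)\to1$ if $\log d=o(n)$. Any fixed-dimensional estimator applied to the selected covariates then has the same limit distribution as if $J$ were known. The cost of computation appears only in rates that hold uniformly over the model.

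The lower bounds concern the *benchmark setting*: $d=n$, $X$ is uniform, $U$ is standard normal, and $F$ is any known link satisfying Assumption 2(ii). Call $g$ a *single product* if it satisfies (1) and Assumption 2(i) with $r=1$ and $g_0=0$. Let $x_0=(\frac12,\dots,\frac12)$.

A *statistical query estimator* (Feldman et al. (2017)) sees the distribution only through approximate means. It adaptively submits functions $\omega(x,y)\in[0,1]$. A valid answer is any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu=E\omega(X,Y)$, which mimics a sample of size $n$. The estimator may be randomized, and only the number of queries is restricted.

The two-step estimator has a version of this kind. It uses $C(1+\Delta)^Cd^qn^2$ queries and satisfies Theorem 2 with $\gamma_n=n^{-1/2}\log n$ (see the Appendix).

**Theorem 3.** *Consider the benchmark setting, and let $Q\ge1$ and $k\ge Q+2$ be integers. There is $c>0$ such that the following holds for all large $n$ and every statistical query estimator with at most $n^Q$ queries. Each event below has probability at least $1/4$, for some single product $g$ and some valid answers:*

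*(a) $\|\widehat f-f\|_2\ge c\,n^{-1/\left(4+\frac1{s(Q+2)}\right)}$;*

*(b) $|\widehat f(x_0)-f(x_0)|\ge c\,n^{-s/\left(4s+2-\frac{Q+1}k\right)}$.*

Theorem 3 is unconditional. For unrestricted algorithms I use the following problem. One observes independent copies of $(\zeta^0,\zeta)$, with $\zeta$ uniform on $\{-1,1\}^d$ and $\zeta^0\in\{-1,1\}$. One must decide whether $E[\zeta^0|\zeta]=0$ or $E[\zeta^0|\zeta]=\frac12\prod_{j\in S}\zeta^j$ for an unknown set $S$ of size $k$.

The *sparse noisy parity conjecture* states that for every $Q$ there is a $k$ for which no randomized algorithm with running time $O(d^Q)$ decides this, for all large $d$, with error probability at most $1/3$. The known algorithms have exponents proportional to $k$ (see Valiant (2015)).

**Theorem 4.** *Suppose that the sparse noisy parity conjecture holds. For every $Q$ there are $k$ and $c>0$ such that the following holds in the benchmark setting. Let an algorithm compute $\widehat f(x)$ from the sample and $x$ in time $O(n^Q)$. Then each event below has probability at least $1/10$ for some single product $g$, for infinitely many $n$:*

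*(a) $\|\widehat f-f\|_2\ge c\,n^{-1/4}$;*

*(b) $|\widehat f(x_0)-f(x_0)|\ge c\,n^{-s/(4s+1)}$.*

*(c) If instead $Y$ is binary with $P(Y=1|X)=f(X)=\frac12+g(X)\in[\frac14,\frac34]$, the same is true of the event $\|\widehat f-f\|_2\ge c$.*

In part (c) the errors are bounded, with conditional mean zero and conditional variance between $3/16$ and $1/4$. Under the conjecture, the usual moment conditions on $U$ therefore do not even permit uniform consistency in polynomial time.

## 4 Search depth selection

Consider model (1) in the benchmark setting, with a budget of $n^Q$ queries for an integer $Q\ge b+r+3$. The choice $m=\lfloor(Q-b-3)/r\rfloor$ meets the budget for large $n$.

Let $\alpha_2(Q)$ be the supremum of the exponents $\alpha'$ such that, for every $k$, some statistical query estimator within the budget has $L^2$ error $O_p(n^{-\alpha'})$ uniformly over the model. Define $\alpha_\infty(Q)$ in the same way for the uniform error, or for the error at $x_0$. Theorems 2 and 3 give

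$$\frac1{4+3r/m}\le\alpha_2(Q)\le\frac1{4+\frac1{s(Q+2)}},\qquad\frac{2s}{2s+1}\cdot\frac1{4+3r/m}\le\alpha_\infty(Q)\le\frac s{4s+2}.$$

Thus $\frac14-\alpha_2(Q)$ is of exact order $1/Q$. The table collects the exponents, with the last two columns taken in the limit $Q\to\infty$. The first column is classical up to logarithms, and the Appendix includes a short proof.

| Loss | Exhaustive search | Statistical queries | All algorithms, under the conjecture |
|---|---|---|---|
| $L^2$ | $\frac s{2s+1}$ | $\frac14$ | $\frac14$ |
| Pointwise or uniform | $\frac s{2s+1}$ | $\frac s{4s+2}$ | between $\frac s{4s+2}$ and $\frac s{4s+1}$ |

## 5 Examples

**Design 1:** Let $X^1,\dots,X^d$ be a stationary Markov chain whose unknown transition density lies between $c$ and $1/c$. The same bounds hold for its $t$-step densities, which gives Assumption 3(i). The $t$-step law is within $(1-c)^t$ of the stationary law. Hence Assumption 3(ii) holds if $i$ and $j$ are joined whenever $|i-j|\le C\log n$. The dependence costs only a power of $\log n$ in running time.

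**Design 2:** Let $X$ be uniform and

$$g(x)=\sum_{a=0}^{r-1}(-1)^a\prod_{j=1}^r\cos\Big(2\pi x^j+\frac{\pi a}r\Big)=r2^{1-r}\cos\Big(2\pi\sum_{j=1}^rx^j\Big).$$

The identity follows by expanding in complex exponentials. Here $Y$ is independent of any $r-1$ covariates. For $r\ge2$, marginal screening therefore fails with every transformation of the response. This is why Step 1 examines groups whose size grows with $r$.

## 6 Conclusion

With independent errors and locally dependent covariates, a fixed number of smooth cross-terms of any fixed order can be estimated in polynomial time without heredity. The attainable exponents approach $1/4$ in $L^2$ and half the classical exponent in the uniform norm. The lower bounds hold for statistical query algorithms, or under the parity conjecture. For unrestricted algorithms, the gap between $s/(4s+2)$ and $s/(4s+1)$ remains open. The constants depend on $k$ and may be large, and I do not treat $k$ growing with $n$.

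## 7 Appendix

Positive constants $c$ and $C$ may change from line to line. They depend only on the fixed parameters of the theorem being proved. I use the following notation.

- The connected components of $J$ are called *clusters*.
- $P^*$ is the law under which the clusters and $U$ are independent and keep their true marginal laws. In Lemma 7, expectations are under $P^*$.
- $\|v\|^2=Ev^2$, and $\|v\|_w^2=E[wv^2]$ for a weight $w\ge0$.
- $v_T=E^*[v|X^T]$ when $T$ is a union of clusters.
- $\theta_\lambda(v)=\int vp_\lambda\,dx/\|p_\lambda\|_2^2$ and $|v|_1=\sum_\lambda|\theta_\lambda(v)|$.

Note that $|v|\le|v|_1$ almost everywhere, and that $|\cdot|_1$ is multiplicative on functions of disjoint sets of covariates.

Call $v$ *regular* if it depends on at most $2k$ covariates and its derivatives of order at most $s$ in each covariate are continuous and bounded by $C$. The functions $g$ and $f$ are regular. So are $g_T$ and $f_T$, which are integrals of $g$ and $f$ against a measure that does not depend on $x^T$.

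**Proof of Theorem 2:** The proof rests on four lemmas.

**Lemma 5.** *(a) If $v$ is regular, then $|\theta_\lambda(v)|\le C2^{-s|\lambda|}$ and $|v|_1\le C$. Dropping the terms with $2^{|\lambda|}>\sqrt n$ changes $v$ uniformly by at most $Cn^{-1/2}$.*

*(b) The indicator of a dyadic interval has $|\cdot|_1\le C$.*

*(c) If $|A|\le2k$, $0<\rho\le1$ and $|\theta_\lambda|\le C\min\{2^{-s|\lambda|},\rho2^{|\lambda|/2}\}$, then*

$$\Big\|\sum_{\lambda\in\Lambda(A)}\theta_\lambda p_\lambda\Big\|_\infty\le C\rho^{2s/(2s+1)}\log^{2k}(e/\rho).$$

*Proof:* Let $|A|\le2k$. For $\lambda\in\Lambda(A)$, both $\|p_\lambda\|_2^2$ and the volume of the support of $p_\lambda$ are of exact order $2^{-|\lambda|}$. There are at most $C(t+1)^{2k}2^t$ indices with $|\lambda|=t$. At any point, at most $C(t+1)^{2k}$ of the corresponding functions are nonzero.

A univariate basis function of level $l\ge1$ is orthogonal to polynomials of degree less than $s$. Its $s$-fold primitive is therefore supported on the same interval and has $L^1$ norm at most $C2^{-(s+1)l}$. Integrating by parts in each coordinate of positive level gives the coefficient bound. The expansion converges to $v$ everywhere, because the piecewise polynomial projections of a continuous function converge uniformly. Summing over $t$ and using $s\ge2$ gives the rest of (a).

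The indicator of a dyadic interval of length $2^{-l_0}$ belongs to $V_{l_0}$. At each level $l\le l_0$ it has at most $s$ nonzero coefficients, each bounded by $C2^{l-l_0}$. This proves (b).

For (c), split the sum $\sum_t(t+1)^{2k}\min\{2^{-st},\rho2^{t/2}\}$ at the point where its two bounds agree. □

The next lemma is the main step. Its constant does not depend on the sizes of the individual products, so cancellation among them does no harm. The second half of its proof is related to rank concentration (Agrawal, Saha and Saxena (2013)) and to the identification of mixtures of product laws from low-order moments (Chen and Moitra (2019)).

**Lemma 6.** *Let the blocks $Z_0,Z_1,\dots,Z_\kappa$ be independent, with $\kappa\le k$. Let*

$$v=v_0+\sum_ac_a(Z_0)\prod_{i=1}^\kappa H_{ai}(Z_i),$$

*where the sum has at most $r$ terms, all functions are bounded, and $\|H_{ai}\|>0$. Let $v_0$ be a finite sum of bounded functions, each depending on $Z_0$ and at most $b$ other blocks. Let $0<\sigma,\tau\le1$, and suppose that each pair $(a,i)$ is assigned one of two types:*

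*(M) $|EH_{ai}|\ge\sigma\|H_{ai}\|$;*

*(Z) a bounded weight $w_{ai}(Z_i)\ge0$ is given, with $Ew_{ai}=1$ and $\|H_{ai}\|_{w_{ai}}\le\tau\|H_{ai}\|$.*

*Then one can choose at most $r$ of these weights on distinct blocks, and a set $I\subset\{1,\dots,\kappa\}$ of size at most $r+b$ containing those blocks, such that*

$$\|v\|_{\bar w}\le\big((1+\tau)^r-1\big)\max_{w\in W}\|v\|_w+C_0\max_{w\in W}\big\|E[v|Z_0,Z_I]\big\|_w.\tag{3}$$

*Here $W$ consists of the products of subsets of the chosen weights, including the empty product $1$, and $\bar w$ is the product of all of them. The constant $C_0$ depends only on $(k,r,b,\sigma)$.*

*Proof:* Take a maximal collection $\{(a,i_a):a\in A\}$ of pairs of type (Z) with distinct terms and distinct blocks. Choose their weights, and call these terms and blocks *matched*. By maximality, every pair of an unmatched term and an unmatched block has type (M).

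Let $E_i$ denote integration over $Z_i$. For $a\in A$ define

$$P_au=H_{ai_a}\,E_{i_a}[H_{ai_a}u]\big/\|H_{ai_a}\|^2.$$

Operators acting on distinct blocks commute. For $B\subset A$ let $P_B=\prod_{a\in B}P_a$ and $w_B=\prod_{a\in B}w_{ai_a}$. Property (Z) and the Cauchy–Schwarz inequality give $\|P_Bu\|_{\bar w}\le\tau^{|B|}\|u\|_{w_{A\setminus B}}$. Expanding $\Pi=\prod_{a\in A}(1-P_a)$ therefore yields, for every bounded $u$,

$$\|u-\Pi u\|_{\bar w}\le\big((1+\tau)^r-1\big)\max_W\|u\|_w,\qquad\|\Pi u\|_{\bar w}\le2^r\max_W\|u\|_w.\tag{4}$$

The operator $\Pi$ annihilates the matched terms of $v$. Let $r'\le r-|A|$ be the number of unmatched terms. I now integrate unmatched blocks out of $\Pi v$ one at a time. Let $v'$ be the current function and $I'$ the set of unmatched blocks in $\{1,\dots,\kappa\}$ that remain. As a function of $Z_{I'}$, the function $v'$ is a linear combination of the $r'$ products $\prod_{i\in I'}H_{ai}$, plus a sum of functions of at most $b$ blocks.

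Suppose that $|I'|>r'+b$. Give each unmatched term $a$ its own block $i\in I'$, and put $R_iu=H_{ai}E_iu/EH_{ai}$. Then $1-R_i$ annihilates that term. For $b+1$ further blocks put $R_i=E_i$. The product of these $b+1$ operators $1-R_i$ annihilates every function of at most $b$ blocks. Hence

$$\prod_i(1-R_i)\,v'=0.$$

The weight $\bar w$ does not depend on unmatched blocks. So (M) gives $\|R_iu\|_{\bar w}\le\sigma^{-1}\|E_iu\|_{\bar w}\le\sigma^{-1}\|u\|_{\bar w}$. Expanding the product,

$$\|v'\|_{\bar w}\le(1+1/\sigma)^{r+b+1}\max_{i\in I'}\|E_iv'\|_{\bar w}.$$

Integrate out a maximizing block and repeat. After at most $k$ repetitions, $|I'|\le r'+b$. Let $I$ be the union of $I'$ and the matched blocks. The final $v'$ equals $\Pi E[v|Z_0,Z_I]$, so

$$\|\Pi v\|_{\bar w}\le(1+1/\sigma)^{k(r+b+1)}\big\|\Pi E[v|Z_0,Z_I]\big\|_{\bar w}.$$

Together with (4), this proves (3). □

For disjoint unions of clusters $T$ and $S$, let $D^*(T,S)$ be the supremum of $|{\rm Cov}(\phi(Y)p_\lambda,p_{\lambda'})|$ under $P^*$, over $\phi\in\Phi$, $\lambda\in\Lambda(T)$ and $\lambda'\in\Lambda(S)$.

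**Lemma 7.** *Let $n\ge n_0$, let $T$ be a union of clusters, and suppose that $\varepsilon=\|g-g_T\|>0$. There is a nonempty union $S$ of at most $q$ clusters, disjoint from $T$, such that $D^*(T,S)\ge c\,\varepsilon^{1/(2\alpha)}$.*

*Proof:* Define $\tau$ by $(1+\tau)^r=5/4$. Let $\tau_1=\tau/(2L^2)$ and $\eta=c_0\varepsilon^{3/(2m)}$. The small constants $c_0$ and $\varepsilon_0$ are fixed in part (iv), and the constants in parts (i)–(iii) do not depend on them. Since $\varepsilon\le C$, we may assume $\eta\le1$.

*(i) Small factors.* Call a factor $h_{aj}$ with $j\in J\setminus T$ *small* if $\|h_{aj}\|_2<\eta$. Any factor $h$ satisfies $|h|\ge\|h\|_\infty/2$ on an interval of length $\|h\|_\infty/(2L)$. Hence $\|h\|_\infty\le C\|h\|_2^{2/3}$.

Discard every cross-term with at least $m$ small factors, and let $\widetilde g$ be what remains of $g$. Then

$$\|g-\widetilde g\|_\infty\le C\eta^{2m/3}=Cc_0^{2m/3}\varepsilon.\tag{5}$$

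Call a cluster *exceptional* if it carries a small factor of a retained term. There are at most $r(m-1)$ such clusters. Let $Z_0$ consist of $X^T$ and the exceptional clusters, and let $Z_1,\dots,Z_\kappa$ be the other clusters.

*(ii) The two types.* For a retained term $a$, let $H_{ai}$ be the product of its factors in cluster $i$. None of these factors is small. By Assumption 3(i), $\|H_{ai}\|^2$ lies between $L^{-1}$ and $L$ times $\prod_j\|h_{aj}\|_2^2$, the product being over the cluster.

Suppose that each of these factors satisfies $|h_{aj}|\ge\tau_1\|h_{aj}\|_2$ everywhere. By continuity, $H_{ai}$ has constant sign. So (M) holds with $\sigma=\tau_1^kL^{-1/2}$.

Otherwise $|h_{aj}(z)|<\tau_1\|h_{aj}\|_2$ for some $j$ and $z$. Take a dyadic interval $I_0$ containing $z$, with length between $\tau_1\eta/(2L)$ and $\tau_1\eta/L$. On this interval $|h_{aj}|\le2\tau_1\|h_{aj}\|_2$. Put $w_{ai}=1(X^j\in I_0)/P(X^j\in I_0)$. Then

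$$\|H_{ai}\|_{w_{ai}}^2\le4L^2\tau_1^2\prod_j\|h_{aj}\|_2^2\le\tau^2\|H_{ai}\|^2,$$

so (Z) holds. Any product $w$ of at most $r$ such weights on distinct clusters has mean one and is independent of $X^T$. By Lemma 5(b),

$$\|w\|_\infty+|w|_1\le C\eta^{-r}.\tag{6}$$

*(iii) The link.* If $\varepsilon\le\varepsilon_0$, put $G=f$ and $\chi=F'(g_T)$. Otherwise put $G=g$ and $\chi=1$. Let $u=G-G_T$ and $\widetilde u=\chi(\widetilde g-g_T)$. I claim that, for every $w$ as in (6),

$$\|u\|\ge c\varepsilon,\qquad\|u-\widetilde u\|_w\le C\big(c_0^{2m/3}+\varepsilon_0^{2/(k+2)}\big)\big(\|u\|_w+\|u\|\big).\tag{7}$$

When $\varepsilon>\varepsilon_0$, this follows from (5).

When $\varepsilon\le\varepsilon_0$, let $e=g-g_T$. This is a bounded Lipschitz function of at most $k$ covariates, whose density is bounded below. Hence $\|e\|_\infty\le C\varepsilon^{2/(k+2)}$. By Taylor's theorem, $f=F(g_T)+\chi e+\xi$ with $|\xi|\le Ce^2$. Therefore $u=\chi e+\xi-\xi_T$. Independence gives $\|\xi_T\|_w=\|\xi_T\|\le\|\xi\|$, and so

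$$\|u-\chi e\|_w\le C\varepsilon_0^{2/(k+2)}\big(\|e\|_w+\varepsilon\big).$$

Note that $c\le\chi\le C$. For small $\varepsilon_0$, the choice $w=1$ gives $\|u\|\ge c\varepsilon$. A general $w$ then gives $\|e\|_w\le C(\|u\|_w+\|u\|)$. Substituting this in the last display and using (5) proves (7).

*(iv) Application of Lemma 6.* Apply Lemma 6 to $\widetilde u$, with $v_0=\chi(g_0-g_T)$. Let $S$ be the union of the exceptional clusters and the clusters in $I$. It has at most $r(m-1)+r+b=q$ clusters.

Each $w\in W$ is a function of $X^S$, so conditioning on $X^{T\cup S}$ is a contraction for $\|\cdot\|_w$. The constant $C_0$ does not depend on $c_0$ or $\varepsilon_0$. By (3) and (7), these two constants can be fixed so small that

$$\|u\|_{\bar w}\le\tfrac13\max_W\|u\|_w+C_0\max_W\|u_{T\cup S}\|_w.\tag{8}$$

Since $u_T=0$ and $\|u\|>0$, inequality (8) shows that $S$ is nonempty.

Suppose that $|E[u^2(w-1)]|\le\frac12\|u\|^2$ for all $w\in W$. Then the last term of (8) is at least $(\sqrt{1/2}-\frac13\sqrt{3/2})\|u\|\ge\frac14\|u\|$. By (6), we conclude that one of the following always holds:

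$$\|u_{T\cup S}\|^2\ge c\varepsilon^2\eta^r,\qquad\text{or}\qquad|E[u^2(w-1)]|\ge c\varepsilon^2\ \text{ for some }w\in W.\tag{9}$$

*(v) Passage to covariances.* For a function $v$ of $X^{T\cup S}$, let $\mathcal B(V,v)=E[V(v-v_T)]$. If $\lambda\in\Lambda(T)$ and $\lambda'\in\Lambda(S)$, then $\mathcal B(\phi(Y),p_\lambda p_{\lambda'})={\rm Cov}(\phi(Y)p_\lambda,p_{\lambda'})$. Hence

$$|\mathcal B(\phi(Y),v)|\le D^*(T,S)\,|v|_1\qquad\text{for all }\phi\in\Phi.\tag{10}$$

The quantities in (9) can be written as

$$\|u_{T\cup S}\|^2=\mathcal B(G,u_{T\cup S}),\qquad E[u^2(w-1)]=\mathcal B(G^2,w)-2\mathcal B(G,G_Tw).$$

The functions $u_{T\cup S}$ and $G_T$ are regular. By Lemma 5(a) and (6), there are therefore $\nu\in\{1,2\}$ and a function $v$ with $|v|_1\le1$ such that

$$|\mathcal B(G^\nu,v)|\ge c\varepsilon^2\eta^r\ge c\,\varepsilon^{1/(2\alpha)}.$$

If $\varepsilon\le\varepsilon_0$, then $G=f$. Since $E[Y^\nu|X]-f^\nu$ is constant and $\mathcal B(1,v)=0$, the lemma follows from (10).

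If $\varepsilon>\varepsilon_0$, then $|\mathcal B(g^\nu,v)|\ge c_1$ for a constant $c_1>0$. The values of $f$ lie in a fixed compact interval $F([-C,C])$. On this interval, approximate $(F^{-1})^\nu$ within $c_1/12$ by a polynomial.

The map $\phi\mapsto E\phi(\cdot+U)$ acts on polynomials of a given degree by a triangular matrix with unit diagonal and bounded entries. So the approximating polynomial is the image of a polynomial $\phi_0$ with bounded coefficients. Multiply $\phi_0$ by a Lipschitz cutoff that equals one on a large fixed interval. By Assumption 1, the image then changes by at most $c_1/12$.

For $n\ge n_0$, the resulting compactly supported Lipschitz function is uniformly within $c_1/12$ of a step function $\phi_1$ on the grid that defines $\Phi$. The total variation of $\phi_1$ is at most $C$. Thus $\phi_1$ is a combination of members of $\Phi$ whose absolute coefficients sum to at most $C$, and

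$$\big|E[\phi_1(Y)|X]-g(X)^\nu\big|\le c_1/4.$$

Since $|v-v_T|\le2$, it follows that $|\mathcal B(\phi_1(Y),v)|\ge c_1/2$. By (10), $D^*(T,S)\ge c$. This suffices because $\varepsilon\le C$. □

Let $\mathcal E$ be the event that the sample mean of $\phi(Y)p_\lambda(X)p_{\lambda'}(X)$ is within $C\gamma_n$ of its expectation for all $\phi\in\Phi$, $\lambda\in\Lambda_n(A)$ and $\lambda'\in\Lambda_n(A')$ with $|A|,|A'|\le k$. There are at most $(nd)^C$ such variables, and they are uniformly sub-exponential. Since $\gamma_n\le1$, Bernstein's inequality gives $P(\mathcal E)\ge1-1/n$.

**Lemma 8.** *On $\mathcal E$ the following hold.*

*(a) If $T$ and $S$ are disjoint unions of clusters, then $\widehat D(T,S)\ge D^*(T,S)-C\gamma_n$.*

*(b) If $T\subset J$, $|S|\le k$ and $S$ is separated from $J$, then $\widehat D(T,S)\le C\gamma_n$.*

*Proof:* On $\mathcal E$, the sample covariances are within $C\gamma_n$ of the true ones. We have $E[\,|\phi(Y)|\mid X]\le C$. Replacing the law of $X^{J\cup S}$ by the product law of Assumption 3(ii) therefore changes each covariance by at most $C/n$.

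In case (b), this makes every covariance zero. In case (a), it gives the covariances under $P^*$. Those omitted from $\widehat D$ involve a basis function whose support has probability at most $Cn^{-1/2}$, so they are at most $Cn^{-1/2}$. □

I now prove Theorem 2, working on $\mathcal E$.

*Screening.* Let $T\in\mathcal L$ be a union of clusters with $\|g-g_T\|>C_1\rho_n$, the norm being taken under $P^*$. The set $S$ from Lemma 7 is admissible in Step 1. By Lemma 8(a),

$$\widehat D(T,\widehat S(T))\ge\big(cC_1^{1/(2\alpha)}-C\big)\gamma_n.$$

If $C_1$ is large, Lemma 8(b) shows that $\widehat S(T)$ is not separated from $J$. It is separated from $T$, so it is not separated from some cluster $K$ outside $T$. Hence $T\cup K\in\mathcal L$. Starting from the empty set, we reach a union of clusters $T^*\in\mathcal L$ with $\|g-g_{T^*}\|\le C_1\rho_n$. The density bounds then give

$$\|f-f_{T^*}\|_2\le C\|f-F(g_{T^*})\|\le C\rho_n.\tag{11}$$

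*Part (a).* By Lemma 5(a), for large $M_1$ there is $v^*\in\mathcal F(T^*)$ with $\|v^*-f_{T^*}\|_\infty\le Cn^{-1/2}$. Every $v\in\mathcal F(T)$ has $|v|_1\le C$. On $\mathcal E$, the mean of squares in (2) therefore equals $E(v-f)^2$, plus a term free of $v$, plus an error of at most $C\gamma_n$. Consequently

$$E(\widehat f-f)^2+M_2\gamma_n|\widehat J|\le E(v^*-f)^2+M_2\gamma_n|T^*|+C\gamma_n.\tag{12}$$

Here $E$ integrates over a new $X$ under the true law, and $C$ does not depend on $M_2$. Since $\gamma_n\le\rho_n^2$, part (a) follows from (11), (12) and Assumption 3(i).

*Part (b).* The function $\widehat f-f$ depends on at most $2k$ covariates. Its coefficients are at most $C2^{-s|\lambda|}$. By part (a) they are also at most $C\rho_n2^{|\lambda|/2}$. Apply Lemma 5(c), noting that $\rho_n\ge n^{-1/4}$.

*Part (c).* Under the stated condition, (11) forces $T^*=J$, and part (a) forces $\widehat J\supset J$. Then (12) gives $M_2(|\widehat J|-|J|)\le C$, with $C$ free of $M_2$. Choosing $M_2>C$ gives $\widehat J=J$.

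*Running time.* A connected set of at most $k$ vertices can be traversed in at most $2k$ steps from any of its vertices. So each vertex belongs to at most $(1+\Delta)^{2k}$ such sets. It follows that $|\mathcal L|\le C(1+\Delta)^C$, and that each search examines at most $C(1+\Delta)^Cd^q$ sets.

Each statistic $\widehat D$ involves at most $Cn\log^Cn$ moments, and each observation contributes to at most $C\log^Cn$ of them. So it costs at most $Cn^2$ operations.

For fixed $T$, problem (2) is a convex quadratic problem on a box. Its curvature constant is bounded, because $\mathcal F(T)$ is uniformly bounded. The Frank–Wolfe method therefore has error at most $C/t$ after $t$ iterations (Jaggi (2013), Theorem 1). Thus $C\sqrt n$ iterations suffice, each costing $Cn\log^Cn$ operations. This proves Theorem 2. □

*The statistical query version.* The proof uses the data only through the moments in $\mathcal E$. Truncate $Y$ at $C\sqrt{\log n}$ in the functions $y$ and $y^2$, and rescale each product to $[0,1]$. One query then gives each required moment within $Cn^{-1/2}\log n$. The proof applies unchanged with $\gamma_n=n^{-1/2}\log n$.

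*Exhaustive search.* In the benchmark setting, estimate $\int fp_\lambda/\|p_\lambda\|_2$ by a sample mean, for every $\lambda\in\Lambda_n(A)$ and $|A|\le k$. We have $|p_\lambda|/\|p_\lambda\|_2\le Cn^{1/4}$. Bernstein's inequality therefore bounds all errors by $C\gamma_n$ with probability at least $1-1/n$. Set to zero the estimates smaller than $2C\gamma_n$ in absolute value. The coefficients of the resulting error satisfy Lemma 5(c) with $A=J$ and $\rho=\gamma_n$. This gives the first column of the table in section 4.

**Proof of Theorem 3:** I use two lemmas. The first is a standard moment-matching bound. The second is the argument of Feldman et al. (2017).

**Lemma 9.** *Let $\pi$ and $\pi'$ be the densities of $F(0)+V+Z$ and $F(0)+V'+Z$, where $Z$ is an independent standard normal variable, $|V|,|V'|\le C\varepsilon$ and $\varepsilon\le1$. Then*

$$\int\frac{(\pi-\pi')^2}{\pi'}\le C\big\{(EV-EV')^2+\varepsilon^4\big\}.$$

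*Proof:* Shift so that $F(0)=0$. The ratio of $\pi$ to the standard normal density is

$$Ee^{Vy-V^2/2}=1+yEV+O(\varepsilon^2e^{C|y|}),$$

and it is at least $ce^{-C|y|}$. The same holds for $\pi'$. Integration gives the claim. □

**Lemma 10.** *Let the laws $P_S$, $S\in\mathcal S$, have likelihood ratios $\ell_S$ with respect to $P_0$. Suppose that $E_0(\ell_S-1)^2\le\beta$, and that $|E_0(\ell_S-1)(\ell_{S'}-1)|\le1/(4n)$ for $S\ne S'$. Then for each query $\omega$, the answer $E_0\omega$ is valid for all but at most $4\beta n$ of the laws $P_S$.*

*Proof:* Write $\mu_S=E_S\omega$, $\mu_0=E_0\omega$ and $t_S=|\mu_S-\mu_0|$. If the answer is invalid for $S$, then

$$0<{\rm Var}_0\,\omega\le\mu_0(1-\mu_0)\le\mu_S(1-\mu_S)+t_S\le2nt_S^2.$$

Suppose that there are $N'$ such sets. For suitable signs, $\sum t_S=E_0[(\omega-\mu_0)\sum\pm(\ell_S-1)]$, where both sums run over these sets. The Cauchy–Schwarz inequality gives

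$$\frac{N'^2}{2n}{\rm Var}_0\,\omega\le\Big(\sum t_S\Big)^2\le\Big(N'\beta+\frac{N'^2}{4n}\Big){\rm Var}_0\,\omega.$$

Hence $N'\le4\beta n$. □

Let $k'=Q+2$ in part (a) and $k'=k$ in part (b). Choose greedily a family $\mathcal S$ of sets of size $k'$ whose pairwise intersections have at most $Q+1$ elements. Each chosen set excludes at most $Cn^{k'-Q-2}$ sets, so $|\mathcal S|\ge cn^{Q+2}$. For $0<\delta\le1/2$ let

$$h(x)=\delta^s\psi\Big(\frac{x-1/2}\delta\Big),\qquad g_S(x)=\prod_{j\in S}h(x^j),\qquad\varepsilon=\delta^{sk'}.$$

The smooth function $\psi$ is specified below. In both cases $\psi$ and its first $s$ derivatives are bounded by one, and $h(X^j)$ has a symmetric distribution. Thus $g_S$ is a single product with $|g_S|\le\varepsilon$. Let $P_S$ be the corresponding law of $(X,Y)$.

Let $\pi_t$ be the density of $\frac12N(F(t),1)+\frac12N(F(-t),1)$. Under $P_0$, let $X$ be uniform and let $Y$ be independent of $X$ with density $\pi_{t_0}$, where $0\le t_0\le\varepsilon$. Lemma 9 gives $E_0(\ell_S-1)^2\le C$.

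If $S\ne S'$, each of the two sets has an element outside the other. The law of $(g_S,g_{S'})$ is therefore unchanged by a change of sign in either entry. Averaging over these signs,

$$E_0(\ell_S-1)(\ell_{S'}-1)=E\int\frac{(\pi_{g_S(X)}-\pi_{t_0})(\pi_{g_{S'}(X)}-\pi_{t_0})}{\pi_{t_0}}.$$

For $|t|\le\varepsilon$, the mean of $\pi_t$ is $F(0)+O(\varepsilon^2)$. By Lemma 9 and the Cauchy–Schwarz inequality,

$$|E_0(\ell_S-1)(\ell_{S'}-1)|\le C\varepsilon^4\,P\big(|g_S(X)|\ne t_0,\ |g_{S'}(X)|\ne t_0\big).\tag{13}$$

Suppose that the right side is at most $1/(4n)$. Under $P_S$, answer $E_0\omega$ whenever this is valid, and answer $E_S\omega$ otherwise. Let $\widehat f_0$ be the output when all answers are $E_0\omega$. By Lemma 10, for each value of the estimator's random seed, the output equals $\widehat f_0$ for all but $Cn^{Q+1}$ sets $S$. For large $n$ these exceptions are at most a quarter of $\mathcal S$.

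*Part (a).* Take $\psi$ odd and equal to a constant $\psi_*>0$ on $[\frac12,\infty)$. Let $t_0=\psi_*^{k'}\varepsilon$. The probability in (13) is at most $k'\delta$, so we may take $\delta=cn^{-1/(4sk'+1)}$.

The functions $g_S$ are orthogonal and have norms at least $c\varepsilon$. Hence the functions $F(g_S)$ are at pairwise distance at least $c\varepsilon$, and $\widehat f_0$ is at less than half this distance from at most one of them. The probability of an error of at least $c\varepsilon/2$, averaged over $S$, is at least $\frac34-1/|\mathcal S|\ge\frac14$. Since $\varepsilon=cn^{-1/(4+1/(sk'))}$, part (a) follows.

*Part (b).* Take $\psi(t)=\psi_0(t)-\psi_0(t-\frac12)$, where $\psi_0$ is smooth, is supported in $(-\frac14,\frac14)$ and has $\psi_0(0)>0$. Let $t_0=0$, so that $P_0$ is the model with $g=0$. The probability in (13) is at most $\delta^{|S\cup S'|}\le\delta^{2k-Q-1}$. So we may take $\delta=cn^{-1/((4s+2)k-Q-1)}$.

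For every $S$ we have $|F(g_S(x_0))-F(0)|\ge c\varepsilon$. If $|\widehat f_0(x_0)-F(0)|\ge c\varepsilon/2$ with probability at least $1/4$, the claim holds with $g=0$. Otherwise, the probability of an error of at least $c\varepsilon/2$, averaged over $S$, is at least $1/2$. Since $\varepsilon=cn^{-s/(4s+2-(Q+1)/k)}$, part (b) follows. □

**Proof of Theorem 4:** Take the parity size supplied by the conjecture for the exponent $\max\{Q,3\}$, and let $k$ exceed it by one. I turn $n$ parity observations in dimension $n-1$ into a regression sample in dimension $n$. Real numbers are generated to the precision that the algorithm reads. This has polynomial cost, which is absorbed by enlarging $Q$, and negligible total variation error.

Let $h(x)=(2\pi)^{-s}\cos(2\pi x)$. For $j<n$, draw $X^j$ independently from the density $1+\zeta^jh$. Draw $X^n$ uniformly. Then $X$ is uniform. Given $X$, the $\zeta^j$ are independent with means $h(X^j)$. Therefore $E[\zeta^0|X]=H(X)$, where

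$$H=0\qquad\text{or}\qquad H(x)=\tfrac12\prod_{j\in S}h(x^j),$$

according to which hypothesis holds.

For a function $h_0$ chosen below, set

$$Y=F(0)+F'(0)\,h_0(X^n)\,\zeta^0+Z,$$

with $Z$ standard normal. Compare this with the benchmark model for the single product $g(x)=h_0(x^n)H(x)$. The two conditional means differ by $O(h_0(X^n)^2)$. By Lemma 9, applied conditionally on $X$, the $\chi^2$ divergence for one observation is at most $C\int h_0^4$. This also bounds the Kullback–Leibler divergence. By Pinsker's inequality, the two samples are within total variation distance $C(n\int h_0^4)^{1/2}$.

*Part (a).* Take $h_0\equiv c_1n^{-1/4}$, with $c_1$ so small that this distance is at most $0.01$. Let $X'$ be a new uniform point. If $H=0$, then $f(X')=F(0)$. Otherwise there is $c_2>0$ such that $|f(X')-F(0)|\ge c_2n^{-1/4}$ with probability at least $0.99$.

Suppose that, for all large $n$ and all single products, $\|\widehat f-f\|_2<c_2n^{-1/4}/20$ with probability at least $0.9$. On that event, Markov's inequality gives $|\widehat f(X')-f(X')|<c_2n^{-1/4}/2$ with probability at least $0.99$. Comparing $|\widehat f(X')-F(0)|$ with $c_2n^{-1/4}/2$ then decides the parity problem with error probability at most $0.13+o(1)$. This contradicts the conjecture.

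*Part (b).* Take $h_0(x)=\delta^s\psi_0((x-\frac12)/\delta)$ with $\delta=c_1n^{-1/(4s+1)}$. Then $n\int h_0^4$ is again as small as we wish. The quantity $|f(x_0)-F(0)|$ is zero under one hypothesis and at least $cn^{-s/(4s+1)}$ under the other. The same test at $x_0$ gives the contradiction.

*Part (c).* Take $Y=(1+\zeta^0)/2$. Then $P(Y=1|X)=\frac12+\frac12H(X)$ exactly. The test of part (a) applies, with $\frac12$ in place of $F(0)$ and a constant in place of $n^{-1/4}$. □

## References

[1] Agrawal, M., C. Saha, and N. Saxena (2013). "Quasi-polynomial Hitting-set for Set-depth-Δ Formulas," *Proceedings of STOC*.

[2] Alpert, B.K. (1993). "A Class of Bases in $L^2$ for the Sparse Representation of Integral Operators," *SIAM Journal on Mathematical Analysis*, 24(1), 246-262.

[3] Andoni, A., R. Panigrahy, G. Valiant, and L. Zhang (2014). "Learning Sparse Polynomial Functions," *Proceedings of SODA*.

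[4] Chen, S., and A. Moitra (2019). "Beyond the Low-Degree Algorithm: Mixtures of Subcubes and Their Applications," *Proceedings of STOC*.

[5] Fan, Y., Y. Kong, D. Li, and J. Lv (2016). "Interaction Pursuit with Feature Screening and Selection," arXiv:1605.08933.

[6] Feldman, V., E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao (2017). "Statistical Algorithms and a Lower Bound for Detecting Planted Cliques," *Journal of the ACM*, 64(2).

[7] Hao, N., and H.H. Zhang (2014). "Interaction Screening for Ultrahigh-Dimensional Data," *Journal of the American Statistical Association*, 109(507), 1285-1301.

[8] Horowitz, J.L., and E. Mammen (2004). "Nonparametric Estimation of an Additive Model with a Link Function," *Annals of Statistics*, 32(6), 2412-2443.

[9] Jaggi, M. (2013). "Revisiting Frank-Wolfe: Projection-Free Sparse Convex Optimization," *Proceedings of ICML*.

[10] Joshi, N., T. Misiakiewicz, and N. Srebro (2024). "On the Complexity of Learning Sparse Functions with Statistical and Gradient Queries," arXiv:2407.05622.

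[11] Lin, Y. (2000). "Tensor Product Space ANOVA Models," *Annals of Statistics*, 28(3), 734-755.

[12] Liu, K., and F. Ruan (2020). "A Self-Penalizing Objective Function for Scalable Interaction Detection," arXiv:2011.12215.

[13] Ponomareva, M. (2009). "Nonparametric Estimation of an Additive Model with Cross-Terms and a Known Link Function," working paper, Northwestern University.

[14] Stone, C.J. (1985). "Additive Regression and Other Nonparametric Models," *Annals of Statistics*, 13(2), 689-705.

[15] Valiant, G. (2015). "Finding Correlations in Subquadratic Time, with Applications to Learning Parities and the Closest Pair Problem," *Journal of the ACM*, 62(2).

[16] Yang, Y., and S.T. Tokdar (2015). "Minimax-Optimal Nonparametric Regression in High Dimensions," *Annals of Statistics*, 43(2), 652-674.
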